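# The Dimension-Free Minimax Path Length of Stable On-Policy Imitation Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dynamic regret bounds for on-policy imitation learning are often derived from the path variation, the total distance traveled by the per-round optimal parameters. This quantity depends on the learner, and we ask how small it can be made. We assume Euclidean parameters, strongly convex and smooth losses, exact feedback and a stability constant $\lambda<1$, and we take the worst case over dimensions. On a ball of radius $R$, a learner that observes whole loss functions must move its policy a minimax distance of exactly $R\sqrt{\operatorname{artanh}(\lambda)/\lambda}$ to become stable. The lower bound allows randomization and unlimited rollouts. As $\lambda\to1$, the minimax path variation is $R\sqrt{\frac12\log\frac1{1-\lambda}}+o(R)$, while follow-the-leader and online gradient descent can be forced to incur $\lambda R/\sqrt{1-\lambda^2}$. When only on-policy gradients are observed, we find the minimax path length with its sharp leading constant and the minimax path variation up to a constant factor.**

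## I. Introduction

In on-policy imitation learning, the learner chases a target that its own updates displace. Methods such as DAGGER [16] roll out a policy and fit the expert on the states visited. The new policy then visits different states, on which a different policy fits best.

Lee, Laskey, Tanwani and Goldberg [12] study this loop through dynamic regret. They show that the best-fitting parameter moves at most $\lambda$ times as far as the policy, where $\lambda$ is the stability constant of Cheng and Boots [7]. From this they bound the path variation and the dynamic regret of online gradient descent when $2\lambda\kappa<1$, where $\kappa\ge1$ is the condition number. Later work proved linear convergence for every $\lambda<1$, both for gradient descent [8] and for repeated retraining [15]. Summing those rates gives path variation bounds that are polynomial in $1/(1-\lambda)$. We determine how far such bounds can be improved by any algorithm.

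Exact optimality results for fixed-point iterations, such as those of Park and Ryu [14] and Bravo, Cominetti and Lee [2], concern the residual after a given number of queries. They do not constrain a learner that pays for distance and may probe its neighborhood indefinitely. The closest results on distance concern particular methods. Gupta, Balakrishnan and Ramdas [10] show that gradient descent on quadratics has worst-case path length of order $\sqrt{\log\kappa}$. For nonexpansive maps, the iteration of Boţ and Nguyen [1] satisfies $\sum_n n\|\theta_{n+1}-\theta_n\|^2<\infty$, which gives length $O(\sqrt{\log N})$ in $N$ steps. Convex body chasing [9, 5] has movement lower bounds for all algorithms, but in terms of the dimension, and its requests need not come from a contraction. We know of no earlier minimax result for the distance needed to reach the fixed point of a contraction.

Under the assumptions of [12], with Euclidean norm, exact feedback and unrestricted dimension, this paper makes three contributions:

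1) We find the exact minimax path length of the policy for every $\lambda\in(0,1)$ when whole loss functions are observed.
2) In the same model, we find the minimax path variation up to an additive term that vanishes as $\lambda\to1$. Both algorithms analyzed in [12] can be exponentially worse.
3) We show that conditioning has an unavoidable cost under gradient feedback, and that this cost grows only as $\sqrt{\log\kappa}$.

## II. Preliminaries

Policies $\pi_\theta$ are indexed by a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. Norms are Euclidean, and $P_\Theta$ is the projection onto $\Theta$. Given an expert $\pi^*$ and instantaneous losses $\ell_t$, let

$$f(\theta',\theta)=\mathbb E_{\pi_{\theta'}}\sum_t\ell_t\big(\pi_\theta(s_t),\pi^*(s_t)\big)$$

be the loss of $\theta$ on the states generated by $\theta'$. Gradients are taken in the second argument. The *best response* is $B(\theta')=\arg\min_{\theta\in\Theta}f(\theta',\theta)$.

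At iteration $n$ the learner rolls out $\theta_n\in\Theta$. We write $f_n=f(\theta_n,\cdot)$ and $\theta_n^*=B(\theta_n)$. Under *full feedback* the learner observes $f_n$. Under *gradient feedback* it observes only $\nabla f_n(\theta_n)$. A learner may be randomized and may choose $\theta_1$.

For any map $B:\Theta\to\Theta$, we call

$$f(\theta',\theta)=\tfrac\alpha2\|\theta-B(\theta')\|^2$$

a *quadratic problem*. It arises from a two-step imitation task with dynamics $s_{t+1}=u_t$, policies $\pi_\theta\equiv\theta$, expert $\pi^*=B$, and losses $\ell_1=0$ and $\ell_2(u,u')=\frac\alpha2\|u-u'\|^2$.

## III. Algorithms

### A. Follow-The-Leader and Online Gradient Descent

Follow-the-leader takes $\theta_{n+1}$ to minimize $f_1+\dots+f_n$ over $\Theta$. Online gradient descent takes $\theta_{n+1}=P_\Theta(\theta_n-\eta_n\nabla f_n(\theta_n))$. We allow arbitrary stepsizes, including adaptive ones.

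### B. Anchored Retraining

Fix an integer $M\ge1$ and set

$$\theta_{n+1}=(1-c_n)\theta_1+c_n\theta_n^*,\qquad c_n=\min(n/M,1).\tag{1}$$

This is Halpern's iteration [11] with the anchor released at a constant rate. For large $M$ it approximately follows Browder's regularization path [4]. Our contribution concerning (1) is the analysis of its length.

## IV. Path Length and Path Variation

The *path length* and *path variation* of a run are

$$W=\sum_{n\ge1}\|\theta_{n+1}-\theta_n\|,\qquad V=\sum_{n\ge1}\|\theta^*_{n+1}-\theta^*_n\|.$$

Both vanish for a learner that never moves, so some progress must be required. We call a learner *stable* on a problem if $\liminf_n\|\theta_n-\theta_n^*\|=0$ almost surely. This is a weak requirement. By strong convexity and Fatou's lemma, it holds whenever the dynamic regret $\sum_{n\le N}(f_n(\theta_n)-f_n(\theta_n^*))$ is $o(N)$, almost surely or in expectation.

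Let $\Theta$ be the ball of radius $R$ about the origin, and fix the constants $\alpha,\beta,\gamma$ of Section V, which the learner knows. Define

$$W^*=\sup_d\ \inf_{\text{learner}}\ \sup_{\text{problem}}\ \mathbb E[W]/R,$$

where the infimum is over full-feedback learners that are stable on every problem with these constants. Define $V^*$ in the same way using $V$. The corresponding values under gradient feedback are $W^*_\nabla$ and $V^*_\nabla$. The number of iterations is unrestricted throughout.

## V. Guarantees

We use the assumptions of [12].

*Assumption 5.1 (Strong Convexity):* Each $f(\theta',\cdot)$ is $\alpha$-strongly convex.

*Assumption 5.2 (Smoothness and Bounded Gradient):* Each $\nabla f(\theta',\cdot)$ is $\gamma$-Lipschitz, and $\nabla f$ is bounded.

*Assumption 5.3 (Dynamics Regularity):* Each $\nabla f(\cdot,\theta)$ is $\beta$-Lipschitz.

Put $\lambda=\beta/\alpha$ and $\kappa=\gamma/\alpha$. We assume $0<\lambda<1$ and write

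$$\omega(\lambda)=\sqrt{\operatorname{artanh}(\lambda)/\lambda}\ \ge1.$$

The first lemma is from [12]. We give a proof that covers minimizers on the boundary.

*Lemma 5.4:* The map $B$ is $\lambda$-Lipschitz. In particular, $V\le\lambda W$.

*Proof:* Let $y=B(\theta)$ and $y'=B(\theta')$. Strong convexity and the two optimality conditions give

$$\begin{aligned}\alpha\|y-y'\|^2&\le\langle\nabla f(\theta,y)-\nabla f(\theta,y'),y-y'\rangle\\&\le\langle\nabla f(\theta',y')-\nabla f(\theta,y'),y-y'\rangle\le\beta\|\theta-\theta'\|\,\|y-y'\|.\qquad∎\end{aligned}$$

Thus $B$ has a unique fixed point $\bar\theta$. Since $\|\theta-\bar\theta\|\le\|\theta-B(\theta)\|/(1-\lambda)$, the iterates of a stable learner almost surely have $\bar\theta$ as a cluster point.

### A. The Exact Path Length

*Theorem 5.5:* Under the assumptions and full feedback,

$$W^*=\omega(\lambda)=\sqrt{\frac1{2\lambda}\log\frac{1+\lambda}{1-\lambda}}.$$

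More precisely:

(a) For any $\Theta$, if $\|\theta_1-\bar\theta\|\le R$, then (1) converges to $\bar\theta$, has dynamic regret bounded in $N$, and satisfies

$$W\le\omega(\lambda)R\left(1+\frac4{M(1-\lambda)^2}\right).$$

(b) For each $\varepsilon>0$ there is a dimension $d=d(\lambda,\varepsilon)$ with the following property. On the ball of radius $R$ in $\mathbb R^d$, any learner that is stable on all quadratic problems with $\lambda$-Lipschitz $B$ has $\mathbb E[W]\ge(1-\varepsilon)\omega(\lambda)R$ on one of them.

Both parts use the following identity, for scalars $c,c'$ and vectors $y,y'$:

$$\|c'y'-cy\|^2=(c'-c)\big(c'\|y'\|^2-c\|y\|^2\big)+cc'\|y'-y\|^2.\tag{2}$$

Part (b) needs two further lemmas. The first adapts the idea of revealing coordinates one at a time [13, 6]. In our version, the learner must travel some distance to obtain each new coordinate.

Let $E_k=\operatorname{span}(e_1,\dots,e_k)\subset\mathbb R^m$, and let $x^{[k]}$ be the projection of $x$ onto $E_k$. Given $\delta>0$, call $x$ *$k$-quiet* if $|x_j|\le\delta$ for all $j>k$.

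*Definition 5.6 (Chain):* A chain consists of a map $H:\mathbb R^m\to\mathbb R^m$, a target $\bar x\in\mathbb R^m$, a width $\delta>0$, thresholds $L_1,\dots,L_{m-1}$, and 1-Lipschitz functions $\Phi_1,\dots,\Phi_m$. Each $\Phi_k$ depends only on $x^{[k]}$, and for $1\le k<m$:

- (C1) $\Phi_1(x)\le0$ for all 0-quiet $x$, and $|\bar x_m|>\delta$.
- (C2) If $x$ is $k$-quiet and $\Phi_k(x)\le L_k$, then $H(x)=H(x^{[k]})\in E_k$.
- (C3) If $x$ is $k$-quiet and $\Phi_k(x)>L_k$, then $\Phi_{k+1}(x)\le\Phi_k(x)$.

The *length* of the chain is $L=\Phi_m(\bar x)$.

One can read $\Phi_k$ as the learner's progress while it knows $k$ coordinates. By (C2), nothing is revealed before a threshold is crossed. By (C3), crossing it gives no free progress. A chain can be dilated without changing $L/\|\bar x\|$ or the Lipschitz constant of $H$.

To hide a chain, split the coordinates of $\mathbb R^{mK}$ into $m$ blocks of size $K$. Draw $i_k$ uniformly and independently from block $k$, and define the linear isometry $J:\mathbb R^m\to\mathbb R^{mK}$ by $Je_k=e_{i_k}$.

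*Lemma 5.7:* Consider a chain of length $L>0$. Suppose an algorithm queries $\theta_1,\theta_2,\ldots\in\mathbb R^{mK}$, with $\|\theta_1\|\le R$, and receives the answers $JH(J^\top\theta_n)$. If $\bar x$ is almost surely a cluster point of $(J^\top\theta_n)$, then

$$\Pr[W\ge L]\ge1-\frac{m(R+L)^2}{K\delta^2}.$$

*Proof:* Fix the algorithm's random seed, and define its behavior arbitrarily on answers it could not otherwise receive. Write $z_n=J^\top\theta_n$ and $W_n=\sum_{i<n}\|\theta_{i+1}-\theta_i\|$.

Consider the following simulated run. Set $k_0=0$. At iteration $n$, let $k_n$ be the least $k\ge\max(k_{n-1},1)$ such that $k=m$ or $\Phi_k(z_n)\le L_k$. Answer with $J\big(H(z_n^{[k_n]})^{[k_n]}\big)$.

Whether $k_n<j$ is determined by $\theta_n$, $k_{n-1}$ and $i_1,\dots,i_{j-1}$. When $k_n<j$, these also determine $k_n$ and the answer. Hence the sequence of simulated queries with $k_{n-1}<j$ is independent of $i_j$.

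Among these queries keep those with $W_n\le L$. Let $Q_j$ be the set of coordinates that exceed $\delta$ in absolute value at one of them. With absolute values taken coordinatewise, all kept queries are dominated by the single vector $|\theta_1|+\sum_i|\theta_{i+1}-\theta_i|$, where the sum is over the steps between them. This vector has norm at most $R+L$, so $|Q_j|\le(R+L)^2/\delta^2$. With the probability stated in the lemma, therefore, $i_j\notin Q_j$ for all $j$. Assume this event.

Whenever $W_n\le L$, the point $z_n$ is $k_{n-1}$-quiet, so the simulated answer is the true one by (C2). If some $W_n$ exceeds $L$, the real and simulated queries agree up to and including the first such $n$, and we are done.

Otherwise the two runs agree forever. By (C1) and (C3), $\Phi_{k_1}(z_1)\le0$, and for $n\ge2$,

$$\Phi_{k_n}(z_n)\le\Phi_{k_{n-1}}(z_n)\le\Phi_{k_{n-1}}(z_{n-1})+\|\theta_n-\theta_{n-1}\|.$$

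Thus $\Phi_{k_n}(z_n)\le W$ for all $n$. Along a subsequence with $z_n\to\bar x$, the last coordinate of $z_n$ eventually exceeds $\delta$ in absolute value, which forces $k_n=m$. Taking the limit gives $L\le W$. ∎

Our chains are built on polygons that turn into a new dimension at every vertex. Given $0=\rho_0<\rho_1<\dots<\rho_m$ and $0=c_0<c_1<\dots<c_m$, put $a_j=(\rho_j^2-\rho_{j-1}^2)^{1/2}$ and

$$\xi_k=\sum_{j\le k}a_je_j,\qquad\zeta_k=\sum_{j\le k}a_jc_{j-1}e_j,\qquad X_k=c_k\xi_k-\zeta_k.\tag{3}$$

Then $X_0=0$, the last coordinate of $X_m$ is positive, and $X_{k-1}=c_{k-1}\xi_k-\zeta_k$. The unit vectors $v_k=\xi_k/\rho_k$ satisfy

$$X_k-X_{k-1}=(c_k-c_{k-1})\rho_kv_k,\qquad v_{k+1}=\cos\varphi_k\,v_k+\sin\varphi_k\,e_{k+1},\tag{4}$$

where $\varphi_k\in(0,\pi/2)$ and $\cos\varphi_k=\rho_k/\rho_{k+1}$.

*Lemma 5.8:* For each $\varepsilon>0$ there is a chain in which $H$ is $\lambda$-Lipschitz, $H(\bar x)=\bar x$, and $L\ge(1-\varepsilon)\omega(\lambda)\|\bar x\|$.

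*Proof:* We construct a second polygon with the same endpoint, edges shorter by the factor $\lambda$, and sharper turns. We then fold the first polygon onto the second. Building Lipschitz maps from folds is a classical device [3].

*Step 1: the polygons.* Let $h=\operatorname{artanh}(\lambda)/m$. In (3), for $k\ge1$, take

$$c_k=\tanh(kh)/\lambda,\qquad\rho_k=\cosh(kh)\cosh((k-1)h).$$

By (4), every edge $X_k-X_{k-1}$ has length $b:=\sinh(h)/\lambda$. Put $Y_k=X_k/c_k$ for $k\ge1$. Since $c_m=1$, we have $Y_m=X_m$.

We have $\zeta_1=0$, and for $k\ge2$,

$$\|\zeta_k\|^2-\|\zeta_{k-1}\|^2=c_{k-1}^2a_k^2=\lambda^{-2}\sinh^2((k-1)h)\big[\sinh^2(kh)-\sinh^2((k-2)h)\big].$$

These differences telescope, giving

$$\|\zeta_k\|=\lambda^{-1}\sinh(kh)\sinh((k-1)h)=\lambda c_{k-1}c_k\rho_k.$$

Let $w_1=e_1$, and let $w_k=\zeta_k/\|\zeta_k\|$ for $k\ge2$. For $1\le k<m$,

$$Y_{k+1}-Y_k=\Big(\frac1{c_k}-\frac1{c_{k+1}}\Big)\zeta_{k+1}=\lambda b\,w_{k+1},\qquad w_{k+1}=\cos\chi_k\,w_k+\sin\chi_k\,e_{k+1},$$

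where $\cos\chi_k=\|\zeta_k\|/\|\zeta_{k+1}\|=(c_{k-1}/c_{k+1})\cos\varphi_k$. Hence $\varphi_k<\chi_k\le\pi/2$.

Now apply (2) to $X_{k-1}=c_{k-1}Y_{k-1}$ and $X_k=c_kY_k$, omitting the terms with $c_0=0$:

$$c_k\|Y_k\|^2-c_{k-1}\|Y_{k-1}\|^2=b^2\,\frac{1-\lambda^2c_{k-1}c_k}{c_k-c_{k-1}}=\frac{\lambda b^2}{\tanh h}.$$

Summing over $k$ gives $\|X_m\|^2=m\lambda b^2/\tanh h$. Therefore

$$\frac{mb}{\|X_m\|}=\sqrt{\frac{m\tanh h}{\lambda}}\ \longrightarrow\ \omega(\lambda)\qquad(m\to\infty).\tag{5}$$

*Step 2: the folds.* Let $\sigma_k=(\varphi_k+\chi_k)/2$ and $\nu_k=\sin\sigma_k\,w_k-\cos\sigma_k\,e_{k+1}$. Define

$$F_k(y)=y-2\langle y-Y_k,\nu_k\rangle_+\,\nu_k.$$

This map fixes one half-space and reflects the other onto it, so it is 1-Lipschitz. It changes only the component of $y-Y_k$ in the plane of $w_k$ and $e_{k+1}$. Measuring angles from $w_k$ toward $e_{k+1}$, it sends the ray at angle $\varphi\in[0,\sigma_k]$ to the ray at angle $2\sigma_k-\varphi$.

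Define $\lambda$-Lipschitz maps on $\mathbb R^m$ by

$$H_1(x)=Y_1+\lambda(x-X_1),\qquad H_{k+1}=F_k\circ H_k.$$

By induction, the first $k$ coordinates of $H_k(x)$ depend only on $x^{[k]}$, and coordinate $j>k$ equals $\lambda x_j$. We claim that

$$H_k(X_{k-1}+sv_k)=Y_k+\lambda(s-b)w_k\qquad\text{for all }s\ge0.\tag{6}$$

This is immediate for $k=1$. If it holds for $k$, then (4) gives

$$H_k(X_k+sv_{k+1})=Y_k+\lambda s(\cos\varphi_k\,w_k+\sin\varphi_k\,e_{k+1}).$$

The fold $F_k$ changes the angle $\varphi_k$ to $\chi_k$. The result is $Y_k+\lambda sw_{k+1}=Y_{k+1}+\lambda(s-b)w_{k+1}$, which proves (6). Taking $k=m$ and $s=b$ shows that $H_m(X_m)=X_m$.

*Step 3: the potentials.* Put

$$r_k(x)=\lambda^{-1}\langle H_k(x)-Y_k,w_k\rangle,\qquad\Psi_k(x)=kb+r_k(x).$$

Each $\Psi_k$ is 1-Lipschitz and depends only on $x^{[k]}$. Also $\Psi_1(x)=x_1$, $\Psi_m(X_m)=mb$, and

$$\Psi_{k+1}(x)=kb+\lambda^{-1}\langle H_{k+1}(x)-Y_k,w_{k+1}\rangle.$$

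Let $x\in E_k$ with $k<m$. The planar component of $H_k(x)-Y_k$ is then $\lambda r_k(x)w_k$, and there are two cases.

- If $r_k(x)\le0$, then $F_k$ does nothing and $r_{k+1}(x)=r_k(x)\cos\chi_k-b<0$. Repeating the argument, no later fold acts either. So $H_m(x)=H_k(x)\in E_k$.
- If $r_k(x)>0$, then $F_k$ turns the planar component to the angle $\varphi_k+\chi_k$. So $\Psi_{k+1}(x)=kb+r_k(x)\cos\varphi_k\le\Psi_k(x)$.

*Step 4: the width.* Let $S(x)_j=\operatorname{sign}(x_j)(|x_j|-\delta)_+$, which defines a 1-Lipschitz map. Set $H=H_m\circ S$, $\Phi_k=\Psi_k\circ S$ and $L_k=kb$. For $k$-quiet $x$ we have $S(x)=S(x^{[k]})\in E_k$. Step 3 therefore gives (C2), (C3) and the first half of (C1).

Let $\bar x$ be the fixed point of $H$. Since $\|S(x)-x\|\le\delta\sqrt m$, we have $\|\bar x-X_m\|\le\lambda\delta\sqrt m/(1-\lambda)$. So $\bar x_m>\delta$ for small $\delta$, and $L/\|\bar x\|\to mb/\|X_m\|$ as $\delta\to0$. By (5), it suffices to take $m$ large and then $\delta$ small. ∎

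*Proof of Theorem 5.5:* (a) Translate so that $\theta_1=0$. With $c_n$ as in (1), we have $\theta_{n+1}=c_n\theta_n^*$. Let $\Delta_n=\|\theta_{n+1}-\theta_n\|$. For $n\le M$, identity (2) and Lemma 5.4 give

$$\Delta_n^2\le\tfrac1M\big(c_n\|\theta_n^*\|^2-c_{n-1}\|\theta_{n-1}^*\|^2\big)+\lambda^2c_{n-1}c_n\Delta_{n-1}^2,$$

where terms with $c_0=0$ are omitted. Summing,

$$\sum_{n=1}^{M-1}(1-\lambda^2c_nc_{n+1})\Delta_n^2+\Delta_M^2\le\frac{\|\theta_{M+1}\|^2}M.$$

We apply the Cauchy–Schwarz inequality, writing the weight of $\Delta_M^2$ as $1-\lambda^2c_0c_1$:

$$\Big(\sum_{n\le M}\Delta_n\Big)^2\le\|\theta_{M+1}\|^2\sum_{n=0}^{M-1}\frac{c_{n+1}-c_n}{1-\lambda^2c_nc_{n+1}}\le\omega(\lambda)^2\|\theta_{M+1}\|^2.$$

The last step holds because the $n$th summand equals $\lambda^{-1}\tanh\big(\operatorname{artanh}(\lambda c_{n+1})-\operatorname{artanh}(\lambda c_n)\big)$ and $\tanh x\le x$ for $x\ge0$.

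It remains to bound $Z=\sum_{n>M}\Delta_n$. Induction gives $\|\theta_n-\bar\theta\|\le R$, so $\|\theta_n^*\|\le2R$. With $\Delta_0=0$, it follows that $\Delta_n\le2R/M+\lambda\Delta_{n-1}$ for $n\le M$. For $n>M$ we have $\Delta_n\le\lambda\Delta_{n-1}$. Thus $Z\le2R/(M(1-\lambda)^2)$.

From iteration $M$ on, the algorithm iterates the contraction $B$. It converges geometrically to $\bar\theta$, and the bounded gradient makes the dynamic regret bounded. Finally $\|\theta_{M+1}\|\le R+Z$, so

$$W\le\omega(\lambda)(R+Z)+Z\le\omega(\lambda)(R+2Z).$$

(b) Take the chain of Lemma 5.8 with $\varepsilon/2$, dilated so that $\|\bar x\|=R$. Consider the quadratic problem with $B(\theta)=P_\Theta\big(JH(J^\top\theta)\big)$. This map is $\lambda$-Lipschitz and fixes $J\bar x$. The feedback $f_n$ is determined by $JH(J^\top\theta_n)$, so Lemma 5.7 applies to every stable learner. For large $K$ it gives $\mathbb E[W]\ge(1-\varepsilon)\omega(\lambda)R$ on average over $J$, and hence for some $J$.

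Starting (1) at the center of the ball and letting $M\to\infty$ gives $W^*\le\omega(\lambda)$. Part (b) gives the reverse inequality. ∎

### B. Path Variation

Lemma 5.4 transfers the upper bound to $V$. For the lower bound, we need problems on which the optimum moves whenever the policy does.

*Theorem 5.9:* Under the assumptions and full feedback, let $A=\operatorname{artanh}\lambda$. Then $\lambda\le V^*\le\sqrt{\lambda A}$, and for $A>2$,

$$V^*\ge\Big(1-\frac2A\Big)\sqrt{A-\tfrac12\log(2A)}.$$

Consequently $V^*$ is within an absolute constant factor of $\sqrt{\lambda A}$ for all $\lambda\in(0,1)$, and

$$V^*=\sqrt{\tfrac12\log\tfrac1{1-\lambda}}+o(1)\qquad(\lambda\to1).$$

*Proof:* The upper bound is $\lambda\omega(\lambda)$. For the first lower bound, take $B(\theta)=\lambda\theta+(1-\lambda)\bar\theta$, where $\bar\theta=\pm Re_1$ has a random sign. A stable learner has $V=\lambda W\ge\lambda\|\theta_1-\bar\theta\|$, whose mean is at least $\lambda R$.

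For the second, put $\mu=1-A(1-\lambda)$. Since $1-\lambda\le2e^{-2A}$, we have $\mu\in(0,1)$ and

$$\omega(\mu)^2\ge\tfrac12\log\tfrac1{1-\mu}\ge A-\tfrac12\log(2A).$$

Given a $\mu$-Lipschitz map $B_0:\Theta\to\Theta$, define $B(\theta)=\theta+(B_0(\theta)-\theta)/A$. This maps $\Theta$ into itself and satisfies

$$(1-2/A)\|\theta-\theta'\|\le\|B(\theta)-B(\theta')\|\le\lambda\|\theta-\theta'\|.$$

On the quadratic problem for $B$, every run therefore has $V\ge(1-2/A)W$. Feedback for $B$ can be computed from feedback for $B_0$, and a run is stable for one exactly when it is stable for the other. Theorem 5.5(b) with constant $\mu$ now gives $V^*\ge(1-2/A)\omega(\mu)$. ∎

The algorithms of Section III-A are far from this value.

*Proposition 5.10:* There is a planar quadratic problem with $\|\theta_1-\bar\theta\|=R$ on which every stable run of follow-the-leader, or of online gradient descent with any stepsizes, has

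$$V\ge\frac{\lambda R}{\sqrt{1-\lambda^2}}=R\sinh A.$$

*Proof:* Let $\Theta\subset\mathbb C$ be the disc of radius $R$ about $0$, and let $|\theta_1|=R$. Take $B(\theta)=z\theta$ with $z=\lambda^2+i\lambda\sqrt{1-\lambda^2}$, so that $\bar\theta=0$. On this problem, follow-the-leader is gradient descent with $\eta_n=1/(\alpha n)$.

An unprojected gradient step is a real multiple of $(1-z)\theta_n$, and $\operatorname{Re}(1-z)/|1-z|=\sqrt{1-\lambda^2}$. Hence

$$|\theta_n|-|\theta_{n+1}|\le\sqrt{1-\lambda^2}\,|\theta_{n+1}-\theta_n|.$$

This also holds when the projection acts, since then $|\theta_{n+1}|=R$. Summing gives $W\ge R/\sqrt{1-\lambda^2}$, and here $V=\lambda W$. ∎

### C. Gradient Feedback

The values above do not depend on $\kappa$. This changes when the learner sees only one gradient per rollout.

*Theorem 5.11:* Under the assumptions and gradient feedback, let $\Lambda=\log\frac{\kappa+\lambda}{1-\lambda}$. As $\Lambda\to\infty$, uniformly in $\kappa$ and $\lambda$,

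$$W_\nabla^*=\sqrt{\Lambda/2}+O(\Lambda^{-1/2}).$$

For all $\kappa\ge1$ and $\lambda\in(0,1)$, the value $V_\nabla^*$ is within an absolute constant factor of $\lambda\sqrt{1+\Lambda}$.

The proof requires a chain that comes from a convex function.

*Lemma 5.12:* Let $\tau\ge1$, $\Lambda_\tau=\log(2+\tau)$ and $\varepsilon>0$. There is a chain with $H=-\nabla g$ for a convex 1-smooth function $g$, with $\bar x=\tau H(\bar x)$, and with

$$L\ge(1-\varepsilon)(1-1/\Lambda_\tau)\sqrt{\Lambda_\tau/2}\ \|\bar x\|.$$

*Proof:* Let $q=(2+\tau)^{-1/m}$. In (3), for $k\ge1$, take $\rho_k=(1-q)q^{-k}$ and $c_k=\sum_{j=1}^k1/\rho_j$. Then $X_k=v_1+\dots+v_k$ and $\langle v_j,v_k\rangle=q^{|j-k|}$. It follows that

$$\|X_m\|^2\le m\,\frac{1+q}{1-q},\qquad\langle\xi_m,X_m\rangle=q^{-m}-1=1+\tau.$$

Let $C=\{p\in\mathbb R^m:p\ge0,\ \langle\xi_m,p\rangle=1\}$ and

$$g(x)=\max_{p\in C}\big\{-\langle p,x+\zeta_m\rangle-\tfrac12\|p\|^2\big\}.$$

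This function is convex, and $H(x)=-\nabla g(x)=P_C(-x-\zeta_m)$ is 1-Lipschitz. Explicitly,

$$H(x)_j=\big(a_j(c-c_{j-1})-x_j\big)_+,$$

where $c$ is the unique number that makes $\langle\xi_m,H(x)\rangle=1$. At $\bar x=\tau X_m/(1+\tau)$ this number is $c_m$, so $\bar x=\tau H(\bar x)$.

Put $r_k(x)=\langle v_k,x-X_k\rangle$, $a=\min_ja_j$ and $\delta'=\delta\rho_m/a\ge\delta$. Let $x$ be $k$-quiet, with $1\le k<m$.

Suppose first that $r_k(x)\le-1/\rho_k-\delta'$. At $c'=c_k-\delta/a$,

$$\sum_ja_j\big(a_j(c'-c_{j-1})-x_j\big)_+\ge-\rho_kr_k(x)-\rho_k^2\delta/a\ge1.$$

So $c\le c'$, and $a_j(c-c_{j-1})\le-\delta$ for $j>k$. Hence $H(x)=H(x^{[k]})\in E_k$.

If instead $r_k(x)>-1/\rho_k-\delta'$, then

$$1+r_{k+1}(x)=qr_k(x)+\sqrt{1-q^2}\,x_{k+1}\le r_k(x)+q^k+2\delta'.$$

Define $\Phi_k=k+r_k-\sum_{j=1}^{k-1}q^j-2k\delta'$, and let $L_k$ be its value when $r_k=-1/\rho_k-\delta'$. The two cases give (C2) and (C3). Since $\Phi_1(x)=x_1-2\delta'$, condition (C1) holds for small $\delta$.

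Finally $r_m(\bar x)=-1/\rho_m$, so $L=m-q/(1-q)-2m\delta'$. Because $m(1-q)\to\Lambda_\tau$, the claim follows by taking $m$ large and then $\delta$ small. ∎

*Proof of Theorem 5.11:* Let $\eta=2/(\alpha+\gamma)$. For a fixed loss, a gradient step of size $\eta$ contracts by the standard factor $(\kappa-1)/(\kappa+1)$. By Assumption 5.3, the map $\theta\mapsto P_\Theta(\theta-\eta\nabla f(\theta,\theta))$ therefore has Lipschitz constant at most

$$\frac{\kappa-1+2\lambda}{\kappa+1}=\tanh(\Lambda/2).$$

It fixes $\bar\theta$ and can be evaluated from gradient feedback. The length bound in Theorem 5.5(a) uses only the contraction property, so it applies to (1) with this map in place of $B$. Thus

$$W_\nabla^*\le\omega(\tanh(\Lambda/2))\le\sqrt{1+\Lambda/2},\qquad V^*_\nabla\le\lambda\sqrt{1+\Lambda/2}.$$

We turn to the lower bound on $W_\nabla^*$. If $\kappa<2$, then $W_\nabla^*\ge\omega(\lambda)$ and $\omega(\lambda)^2\ge(\Lambda-\log2)/2$, which suffices.

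If $\kappa\ge2$, take the chain of Lemma 5.12 with $\tau=(\kappa-1)/(1-\lambda)$, dilated so that $\|\bar x\|=R$. Let

$$f(\theta',\theta)=\tfrac\alpha2\|\theta-\lambda\theta'\|^2+(\gamma-\alpha)g(J^\top\theta).$$

This loss satisfies the assumptions. It arises from the task of Section II with expert $\pi^*(s)=\lambda s$, after adding the last term to $\ell_2$ along with a constant that keeps it nonnegative. The feedback is

$$\nabla f(\theta,\theta)=(\alpha-\beta)\theta-(\gamma-\alpha)JH(J^\top\theta),$$

which vanishes at $\bar\theta=J\bar x$. Lemma 5.7 with $K\to\infty$ gives $W_\nabla^*\ge(1-1/\Lambda_\tau)\sqrt{\Lambda_\tau/2}$. Since $\Lambda_\tau\ge\Lambda-\log3$, the first claim follows.

For $V^*_\nabla$, note that $\Lambda\le\log(1+\kappa)+\log\frac1{1-\lambda}$ and $V_\nabla^*\ge V^*$. By Theorem 5.9, it suffices to prove a lower bound of order $\lambda\sqrt{\log(1+\kappa)}$ when $\kappa\ge2$.

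Take the chain of Lemma 5.12 with $\tau=\kappa-1$ and $\|\bar x\|=R/2$. For $\theta=(y,z)\in\mathbb R^{mK}\times\mathbb R^{mK}$, let

$$f(\theta',\theta)=\tfrac\alpha2\|y\|^2+(\gamma-\alpha)g(J^\top y)+\tfrac\alpha2\|z-\lambda y'/2\|^2.$$

The assumptions hold, and the best response is $(J\bar x,\lambda y'/2)$, which lies in the ball. So $V$ is $\lambda/2$ times the path length of $(y_n)$. The feedback is determined by $\theta_n$ and $JH(J^\top y_n)$. Applying Lemma 5.7 to $(y_n)$ gives

$$V_\nabla^*\ge\tfrac\lambda4(1-1/\Lambda_\tau)\sqrt{\Lambda_\tau/2},\qquad\Lambda_\tau=\log(1+\kappa)\ge\log3>1.\qquad∎$$

## VI. Discussion and Future Work

Much of the movement of the standard algorithms is avoidable. At $\lambda=0.99$, follow-the-leader and online gradient descent can be forced to travel more than $7R$, while the minimax path length is about $1.64R$. The good conditioning required in [12] has only a mild counterpart in the minimax values. Conditioning costs nothing under full feedback, and it enters through $\sqrt{\log\kappa}$ under gradient feedback.

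The lower bounds also mark a limit of path variation as a proof technique. The classical averaged update $\theta_{n+1}=(\theta_n+\theta_n^*)/2$ satisfies

$$\|\theta_{n+1}-\bar\theta\|^2\le\|\theta_n-\bar\theta\|^2-\tfrac14\|\theta_n-\theta_n^*\|^2.$$

On quadratic problems with $\|\theta_1-\bar\theta\|\le R$, its dynamic regret is therefore at most $2\alpha R^2$ for every $\lambda<1$. On the same class, the proof of Theorem 5.9 shows that no stable learner has path variation bounded uniformly in $\lambda$ and the dimension. A regret estimate of the form $C_1+C_2V$ with fixed positive constants cannot recover this uniform guarantee for any algorithm.

Several questions remain. Our lower bounds use dimensions that grow as $\lambda\to1$ and $\varepsilon\to0$, and we have not determined the values in a fixed dimension. The formula for $W^*$ is exact, but the bounds on $V^*$ meet only as $\lambda$ tends to $0$ or $1$. Finally, anchored retraining approaches the optimal length by taking $M$ large, which delays convergence. The exact tradeoff between distance and the number of rollouts is open.
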